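# INFORMATION COMPOSITION RATES FROM ONE SQUARING INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the views of a finite source are encoded one at a time, the task information lost jointly can far exceed the sum of the individual losses. A recent theorem classifies this gap by a failure depth $d$. The best exponent is $1-2^{-d}$ for finite positive $d$ and one for infinite $d$, and no positive exponent works for $d=0$. We give a shorter, self-contained proof of the whole classification. Along a chain of states fixed before the task is chosen, one ratio satisfies $w_{i+1}^2\le Kw_i$. Iterating gives the finite-depth bound, and a fixed point gives the linear bound. One estimate per cell proves sharpness. The same inequality recovers the upper bounds for posterior floors and perturbed sources with no further induction.

## 1 INTRODUCTION

Consider a predictor that sees each of several observations only through its own encoder. For a given label, each encoder has a local information loss, and the encoded tuple has a joint loss. The problem is to bound the joint loss by a power of the total local loss, uniformly over all tasks.

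The main theorem of *Sharp rates for information composition under source uncertainty* (Anonymous, n.d.), called the original paper below, finds the best power. Its proof subtracts a maximal kernel minorant from each posterior and splits that minorant over the vertices of a polytope. A three-case induction then treats finite depth, and a second induction treats infinite depth.

We avoid decomposing the posterior. We fix one joint cell and follow the maximum of the posterior along a chain of states containing that cell. After a suitable normalization, each maximum controls the square of the next. This holds whatever the relative sizes of the quantities involved, so there are no regimes to separate. It also holds when the chain stops moving, which settles infinite depth.

For sharpness, we bound the local loss of a binary task from above and its joint loss from below. The inequality already proved supplies both reverse estimates.

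## 2 EARLIER WORK AND PRECISE COMPARISON

The model, the depth invariant, and both theorems below belong to the original paper. We know of no other proof of them. From that paper we keep the reduction to single labels, the elementary quadratic estimates for entropy gaps, and the summation by Hölder's inequality. We also take two objects from its treatment of computation. Our chain consists of its canonical zero sets, which it uses to compute $d$ but not to bound the loss. Our witness is its polynomial family, in the closed form recorded in its Appendix B. What is new here is the squaring inequality, its applications, and the direct verification of the witness.

| Step | Original proof | Present proof |
|---|---|---|
| Passing to a smaller state | Maximal minorant, residual bound over supports, and vertex decomposition for each posterior | One linear estimate for a state independent of the posterior |
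| Finite depth | Base estimate and three-case induction | One inequality applied $d$ times |
| Infinite depth | Second induction, on the number of cells | The same inequality at a fixed point |
| Sharpness | Recursive Taylor expansion, nonvanishing of a coefficient, separate argument for the second label | One estimate per cell, covering both labels |
| Floors and source error | Three more inductions (its Appendices E, J, O) | The same inequality |

Our linear estimate, Lemma A.1, is a special case of the error bound of Hoffman (1952). We include a short compactness proof. The original paper reaches an estimate of similar form through its decomposition, and it identifies the restriction to a zero set with the conic relaxation of Lourenço et al. (2016).

Losing one square root per reduction step is familiar from conic error bounds (Sturm, 2000; Lourenço, 2021). Chains $x_i\ge x_{i+1}^2$ go back to an example of Khachiyan, and Pataki & Touzov (2021) derive such hierarchies from facial reduction in semidefinite programs. Our argument follows this pattern but uses none of those results.

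## 3 FIXED-SOURCE MODEL AND FAILURE DEPTH

Let $X=(X_1,\dots,X_v)$ have law $\mu$ with finite support $S$. Each $Z_i$ is a fixed function of $X_i$, and $Z=(Z_1,\dots,Z_v)$. A *task* is a kernel $P(y\mid x)$ into any finite label set. Its local and joint losses, in nats, are

$$\delta_\mu=\sum_{i=1}^v I_\mu(Y;X_i\mid Z_i),\qquad \Delta_\mu=I_\mu(Y;X\mid Z). \tag{1}$$

The fibers of $Z_i$ in $S$ are the *coarse cells* $C$ of view $i$. The fibers of $X_i$ divide them into *fine cells* $D\subseteq C$. Cells from different views are counted separately. The fibers of $Z$ are the *joint cells* $J$. Write $\langle f\rangle_E$ for the $\mu$-weighted mean of $f$ on $E$, and define the contrast vectors

$$a_Cf=\big(\langle f\rangle_D-\langle f\rangle_C\big)_{D\subseteq C},\qquad b_Jf=\big(f_x-\langle f\rangle_J\big)_{x\in J}. \tag{2}$$

A *state* $T$ is a nonempty union of joint cells. Let $A_Tf$ list the vectors $a_Cf$ for the coarse cells lying wholly inside $T$. Let $B_Tf$ list the vectors $b_Jf$ for $J\subseteq T$. Both depend only on $f|_T$, so we also regard $A_T$ and $B_T$ as maps on $\mathbb R^T$.

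The state $T$ is **exact** if $\ker A_T\subseteq\ker B_T$. For exact $T$, there is an edge $T\to U$ whenever $U$ is a nonempty proper subset of $T$ and is the zero set of some nonnegative $q\in\ker A_T$. Such a $q$ is constant on joint cells, so $U$ is again a state. The **failure depth** $d$ is the least number of edges in a path from $S$ to a nonexact state. If there is no such path, $d=\infty$.

Throughout, $\alpha=1-2^{-d}$, with $\alpha=1$ when $d=\infty$. We write $P\lesssim Q$ if $P\le KQ$ for a constant $K$ determined by $\mu$ and the encoders, and $P\asymp Q$ if both directions hold. There are finitely many cells and states, so constants may depend on them.

## 4 SHARP EXPONENTS AND THE SQUARING INEQUALITY

**Theorem 1 (classification; Theorem 1 of the original paper).** Assume that some joint cell has at least two atoms. The estimate

$$\Delta_\mu\lesssim\delta_\mu^{\gamma}\quad\text{for all finite tasks} \tag{3}$$

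behaves as follows.

| Depth | Conclusion |
|---|---|
| $d=0$ | It fails for every $\gamma>0$, since some binary task has $\delta_\mu=0<\Delta_\mu$. |
| $1\le d<\infty$ | It holds for $\gamma=1-2^{-d}$ and for no larger $\gamma$. |
| $d=\infty$ | It holds for $\gamma=1$ and for no larger $\gamma$. |

When $1\le d<\infty$, there are binary kernels, polynomial in $t\in(0,1]$, with

$$\delta_\mu(t)\asymp t^{2^d},\qquad \Delta_\mu(t)\asymp t^{2^d-1}. \tag{4}$$

If instead every joint cell is a single atom, then $\Delta_\mu=0$ for every task and (3) holds for all $\gamma>0$.

The proof treats one label and one joint cell $J$ at a time. Let $G$ be their contribution to the joint loss, let $\ell$ be a fixed multiple of the label's local loss, and let $m_E$ be the maximum of the label's posterior on $E$. For states $T\supseteq J$, consider

$$w_T=\frac{G}{\ell}\cdot\frac{m_T}{m_J}.$$

Every exact $T\supseteq J$ has a successor $U\supseteq J$, with $U=T$ or $T\to U$, for which $w_U^2\lesssim w_T$. At finite depth we can take $d$ such steps from $S$. At infinite depth we reach $U=T$, which forces $w_T\lesssim1$. Appendix A contains the complete proof.

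## 5 POSTERIOR FLOORS AND SOURCE PERTURBATIONS

Extend the encoders to a finite set $\Omega\supseteq S$ of raw tuples. Let $\mu_{\min}$ be the least mass on $S$, and let $h$ be binary entropy. A task on $\Omega$ has *floor* $\tau\in[0,1]$ under a law $\nu$ if $P(y\mid x)\ge\tau P_\nu(y)$ for all $y$ whenever $\nu_x>0$.

**Theorem 2 (source stability; Theorem 7 of the original paper).** Let $1\le d<\infty$ and $\beta=1/(2^d-1)$. There is a constant $K$, determined by $\mu$ and the encoders, with the following property. If $\mathrm{TV}(\nu,\mu)\le e\le\mu_{\min}/2$, then every finite task with floor $\tau$ under $\nu$ satisfies

$$\Delta_\nu\le K\min\{\delta_\nu^\alpha,\ \tau^{-\beta}\delta_\nu\}+Ke+2e\log|\Omega|+2h(e). \tag{5}$$

For $\tau=0$, the minimum means $\delta_\nu^\alpha$. For $d=\infty$, the bound holds with $\delta_\nu$ in place of the minimum.

The floor exponent comes from keeping the factor $m_S/m_J$ in $w_S$. As for the source error, either $G$ is at most a constant times that error, or the error can be absorbed and the unperturbed estimate applies. Appendix B gives the details. Theorem 1 does not depend on it.

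## 6 SCOPE AND LIMITATIONS

The constants come from compactness and are not optimized. Theorem 2 contains the upper bounds in Theorems 4 and 6 of the original paper. We do not revisit the matching lower bounds in those two theorems, or that paper's algorithmic, realizability, and statistical results.

## AI ASSISTANCE STATEMENT

An AI system developed these proofs and wrote this paper. The proofs have not been formally verified or checked by a human referee.

## REFERENCES

Mohammad A. Alhejji and Graeme Smith. A tight uniform continuity bound for equivocation. In *IEEE International Symposium on Information Theory*, pp. 2270–2274, 2020. arXiv:1909.00787.

Anonymous. Sharp rates for information composition under source uncertainty. Author review draft, n.d.

Alan J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

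Bruno F. Lourenço. Amenable cones: error bounds without constraint qualifications. *Mathematical Programming*, 186:1–48, 2021. arXiv:1712.06221.

Bruno F. Lourenço, Masakazu Muramatsu, and Takashi Tsuchiya. Weak infeasibility in second order cone programming. *Optimization Letters*, 10(8):1743–1755, 2016. arXiv:1509.05168.

Gábor Pataki and Aleksandr Touzov. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041, 2021.

Jos F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4):1228–1248, 2000.

## A PROOF OF THE CLASSIFICATION

### A.1 CELL LOSSES

We use the maximum norm, with value zero on an empty list. For $f\ge0$, put $m_E=\max_Ef$. Let $\psi(r,s)=r\log(r/s)-r+s$, with $\psi(0,s)=s$, and define

$$L_C(f)=\sum_{D\subseteq C}\mu(D)\,\psi(\langle f\rangle_D,\langle f\rangle_C),\qquad G_J(f)=\sum_{x\in J}\mu_x\,\psi(f_x,\langle f\rangle_J),\qquad L=\sum_CL_C.$$

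The terms $-r+s$ sum to zero in each cell. So for a task with posteriors $f_y=P(y\mid\cdot)$,

$$\delta_\mu=\sum_yL(f_y),\qquad \Delta_\mu=\sum_y\sum_JG_J(f_y). \tag{A1}$$

The function $\psi(z,1)/(z-1)^2$ extends to a positive continuous function on $[0,\infty)$. Since $\psi(r,s)=s\,\psi(r/s,1)$, we get $\psi(r,s)\asymp(r-s)^2/s$ as long as $r/s$ is bounded. All the ratios above are bounded, because $\langle f\rangle_E\asymp m_E$. Hence, reading $0/0$ as $0$,

$$L_C(f)\asymp\frac{\|a_Cf\|^2}{m_C},\qquad G_J(f)\asymp\frac{\|b_Jf\|^2}{m_J}. \tag{A2}$$

For an exact state $T\supseteq J$, this gives

$$G_J(f)\lesssim m_J,\qquad m_JG_J(f)\lesssim\|A_Tf\|^2,\qquad \|A_Tf\|^2\lesssim m_TL(f). \tag{A3}$$

The first estimate uses $\|b_Jf\|\le m_J$. The second holds because exactness makes $B_T$ factor linearly through $A_T$. The third uses $m_C\le m_T$ for $C\subseteq T$.

### A.2 A SUCCESSOR STATE

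**Lemma A.1 (successor).** For each exact state $T\supseteq J$, there is a state $U\supseteq J$, with $U=T$ or $T\to U$, such that

$$m_U\lesssim m_J+\|A_Tf\|\qquad\text{for all }f\ge0.$$

*Proof.* Let $V\subseteq\mathbb R^T$ be the kernel of the linear map $g\mapsto(g|_J,A_Tg)$. Choose a nonnegative $q\in V$ with the fewest zeros, allowing $q=0$, and let $U$ be its zero set. Then $U\supseteq J$, and either $U=T$ or $T\to U$.

Suppose $g\in V$ is nonnegative on $U$. For large $\lambda$, the vector $g+\lambda q\in V$ is nonnegative and has no zeros outside $U$. The choice of $q$ forces $g|_U=0$.

Thus the subspace $V|_U$ of restrictions to $U$ misses the compact set of nonnegative unit vectors in $\mathbb R^U$, and so lies at positive distance from it. By scaling,

$$m_U\lesssim\operatorname{dist}(f|_U,V|_U)\le\operatorname{dist}(f|_T,V)\lesssim m_J+\|A_Tf\|.$$

The last step is the equivalence of norms on $\mathbb R^T/V$. □

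### A.3 THE SQUARING INEQUALITY

**Proposition A.2 (one label, one cell).** Let $d\ge1$ and $f\ge0$, and fix a joint cell $J$. Suppose $\ell\ge0$ satisfies $\|A_Tf\|^2\le m_T\ell$ for every exact $T\supseteq J$. Then

$$G_J(f)\lesssim m_S^{1-\alpha}\ell^{\alpha}.$$

*Proof.* We may assume $G=G_J(f)>0$. Then $m_J>0$ and $\ell>0$, by (A3) at $T=S$. For exact $T\supseteq J$ with successor $U$, Lemma A.1 and the first two estimates in (A3) give

$$G\,m_U^2\ \lesssim\ G\,m_J^2+G\,\|A_Tf\|^2\ \lesssim\ m_J\|A_Tf\|^2\ \le\ m_Jm_T\,\ell.$$

For any state containing $J$, set $w_T=Gm_T/(\ell m_J)$, so that $w_T\ge G/\ell$. Multiplying the last display by $G/(\ell m_J)^2$ yields

$$w_U^2\lesssim w_T. \tag{A4}$$

Start from $T_0=S$. As long as $T_i$ is exact, let $T_{i+1}$ be its successor. The state $T_i$ is at most $i$ edges from $S$, so it is exact for all $i<d$.

If $d$ is finite, $d$ applications of (A4) and the bound $G\lesssim m_J$ give

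$$(G/\ell)^{2^d}\le w_{T_d}^{2^d}\lesssim w_S\lesssim m_S/\ell, \tag{A5}$$

which is the claim. If $d=\infty$, the decreasing sequence of finite sets has $T_{i+1}=T_i$ for some $i$. There (A4) gives $G/\ell\le w_{T_i}\lesssim1$. □

By the third estimate in (A3), we may take $\ell$ to be a constant multiple of $L(f)$. Every task has $\sum_y\|f_y\|\le\sum_{x,y}f_y(x)=|S|$. So (A1) and Hölder's inequality give, for $1\le d\le\infty$,

$$\Delta_\mu\lesssim\sum_y\|f_y\|^{1-\alpha}L(f_y)^\alpha\le|S|^{1-\alpha}\delta_\mu^\alpha. \tag{A6}$$

The constant is independent of the label set.

### A.4 BINARY WITNESSES

Let $0\le d<\infty$. Fix a path $S=T_0\to\cdots\to T_d$ to a nonexact state, with edge vectors $q_0,\dots,q_{d-1}$. Choose $q_d\in\ker A_{T_d}\setminus\ker B_{T_d}$. Constants lie in both kernels, so we may take $q_d>0$ on $T_d$. Scale each $q_i$ to be at most $1/2$ and extend it by zero to $S$. Their supports are disjoint. For $0<t\le1$, define

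$$P(Y=1\mid\cdot)=\eta=\sum_{i=0}^ds_iq_i,\qquad s_i=t^{\,2^d-2^{d-i}}.$$

Then $0\le\eta\le1/2$, the $s_i$ are nonincreasing, and $s_{i+1}^2/s_i=t^{2^d}$.

Given a coarse cell $C$, take the largest $i$ with $C\subseteq T_i$. The vectors $q_j$ with $j<i$ vanish on $C$, and $a_Cq_i=0$. If $i=d$, it follows that $a_C\eta=0$, and $C$ contributes no loss for either label. If $i<d$, then $\|a_C\eta\|\lesssim s_{i+1}$. In that case $C$ meets $T_i\setminus T_{i+1}$, where $q_i>0$, so $\max_C\eta\gtrsim s_i$. Since $a_C(1-\eta)=-a_C\eta$ and $1-\eta\ge\eta$, (A2) gives

$$L_C(\eta)+L_C(1-\eta)\lesssim s_{i+1}^2/s_i=t^{2^d}.$$

Some joint cell $J\subseteq T_d$ has $b_Jq_d\ne0$. On that cell $\eta=s_dq_d$, so $G_J(\eta)\asymp s_d$. Therefore

$$\delta_\mu\lesssim t^{2^d},\qquad \Delta_\mu\gtrsim t^{2^d-1}. \tag{A7}$$

For $d=0$, every coarse cell has $i=d$, so $\delta_\mu=0<\Delta_\mu$. For $1\le d<\infty$, (A6) and (A7) combine to give

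$$t^{2^d-1}\lesssim\Delta_\mu\lesssim\delta_\mu^\alpha\lesssim t^{2^d-1}.$$

This proves both orders in (4). Letting $t\downarrow0$ excludes every $\gamma>\alpha$.

For $d=\infty$, choose $x$ in a joint cell with at least two atoms, and take $\eta=1/2+t\mathbf 1_{\{x\}}$ with $0<t\le1/4$. By (A2), $\delta_\mu\lesssim t^2\lesssim\Delta_\mu$, which excludes $\gamma>1$.

Finally, if all joint cells are single atoms, then every $b_J$ is zero and $\Delta_\mu=0$. Theorem 1 is proved. □

## B PROOF OF SOURCE STABILITY

### B.1 PERTURBED CONTRASTS

Extend each fine and coarse cell to its fiber in $\Omega$. A superscript $\nu$ marks a quantity computed under $\nu$, with null cells omitted. States, $m_T$, $A_T$, and $G_J$ still refer to $S$ and $\mu$. Fix a label $y$, write $f=f_y$, and use the error allowance of the original paper,

$$\varepsilon=\varepsilon_y=\sum_{x\in\Omega}|\nu_x-\mu_x|f_x+e\langle f\rangle_S,\qquad \sum_y\varepsilon_y\le3e.$$

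Every $x\in S$ has $\nu_x\ge\mu_{\min}/2$. For a cell $E$ meeting $S$,

$$\nu(E)\big(\langle f\rangle^\nu_E-\langle f\rangle_E\big)=\sum_{x\in E}(\nu_x-\mu_x)f_x-\big(\nu(E)-\mu(E)\big)\langle f\rangle_E,$$

so $|\langle f\rangle^\nu_E-\langle f\rangle_E|\lesssim\varepsilon$. If $D\subseteq C$ indexes an entry of $A_T$, then $\nu(D)\ge\mu_{\min}/2$, and hence $\langle f\rangle^\nu_D\le(2/\mu_{\min})\langle f\rangle^\nu_C$. The estimate for $\psi$ in A.1 gives

$$\big(\langle f\rangle^\nu_D-\langle f\rangle^\nu_C\big)^2\lesssim\langle f\rangle^\nu_C\,L^\nu(f)\lesssim(m_T+\varepsilon)L^\nu(f).$$

Returning to means under $\mu$, we obtain

$$\|A_Tf\|^2\lesssim(m_T+\varepsilon)L^\nu(f)+\varepsilon^2. \tag{B1}$$

### B.2 ABSORBING THE SOURCE ERROR

Fix $J$ and suppose $G=G_J(f)>K_0\varepsilon$, where $K_0\ge1$. For every exact $T\supseteq J$, (A3) gives

$$\varepsilon\lesssim m_T,\qquad K_0^2\varepsilon^2<G^2\lesssim\|A_Tf\|^2,$$

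with implied constants independent of $K_0$. Choose $K_0$, depending only on $\mu$ and the encoders, large enough that the last term of (B1) is absorbed on the left. Then $\|A_Tf\|^2\lesssim m_TL^\nu(f)$. So Proposition A.2 applies with $\ell$ a constant multiple of $L^\nu(f)$.

At finite depth, (A5) also contains $(G/\ell)^{2^d}\lesssim w_S=(G/\ell)\,m_S/m_J$, that is,

$$G\lesssim(m_S/m_J)^\beta\,\ell.$$

The floor gives $m_J\ge\tau P_\nu(y)\ge\tau\mu_{\min}m_S/2$. Including the case $G\le K_0\varepsilon$, we conclude that

$$G_J(f)\lesssim\min\big\{m_S^{1-\alpha}L^\nu(f)^\alpha,\ \tau^{-\beta}L^\nu(f)\big\}+\varepsilon.$$

The second entry of the minimum is omitted if $\tau=0$ or $d=\infty$. With the same convention, summing over $J$ and $y$ as in (A6) gives

$$\Delta_\mu\lesssim\min\{\delta_\nu^\alpha,\ \tau^{-\beta}\delta_\nu\}+e. \tag{B2}$$

### B.3 TRANSFERRING THE JOINT LOSS

We use the following theorem of Alhejji & Smith (2020). Let $(W,W')$ be a pair of finite random variables, with $W$ taking $k\ge2$ values. If two laws of the pair are within total variation $e\le1-1/k$, then their values of $H(W\mid W')$ differ by at most $e\log(k-1)+h(e)$.

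The case $|\Omega|=1$ is trivial. Otherwise, the laws of $(X,Y,Z)$ obtained from $\mu$ and $\nu$ with the same task are within total variation $e\le1/2$. Applying the theorem with $W=X$ to both terms of $\Delta=H(X\mid Z)-H(X\mid Y,Z)$ gives

$$\Delta_\nu\le\Delta_\mu+2e\log|\Omega|+2h(e).$$

Together with (B2), this proves Theorem 2. □
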